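# Solving General Convex Programs from a Slater Point without an Iteration Counter

Claude

*Autonomous unpublished manuscript*

Fukushima's outer approximation algorithm stores no old cuts, but its step sizes depend on the iteration number. We ask whether the next iterate can instead be a fixed continuous function of the current point, the constraint value and one subgradient. For a linear objective and nonsmooth convex constraints on a compact convex set, we show that it can, given a strictly feasible starting point and a bound on the subgradients. The resulting algorithm stays strictly feasible and improves the objective at every step. Its error is $O(1/\sqrt{k})$, the best order possible independently of the dimension. Conversely, in dimension four or more, no continuous iteration that obeys the current cut converges on all problems if either requirement is dropped. Nor can a continuous step size feedback replace the counter in Fukushima's own iteration.

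---

THE CUTTING PLANE method of Kelley [1960] remembers every cut it has generated. Fukushima [1983] showed that all of this memory can be given up, since the cut at the current point suffices. One piece of history nevertheless survives in his algorithm. The objective is weighted by numbers $t_k$ with $t_k\to0$ and $\sum t_k=\infty$, so the algorithm has to know how long it has been running. It is natural to ask whether this last piece can be discarded too. Without some regularity the question has little content, because a counter could be hidden in the trailing digits of the iterate. We therefore ask for a *continuous* map from the current data to the next point.

Polyak's [1969] step is an iteration of this kind, but it requires the optimal value. The level method of Goffin and Kiwiel [1999] does without that value by storing a record value and a path length. Several methods generate feasible points from a known strictly feasible one. The radial methods of Renegar [2016] and Grimmer [2018] keep that point as a center and perform line searches from it. Their steps use a target accuracy, the optimal value, or a prescribed sequence. The level-set method of Lin et al. [2018] has an inner and an outer loop. Hutchinson and Alizadeh [2025] keep every iterate feasible using one constraint value and one subgradient per step. They obtain an average error of order $1/\sqrt N$ with parameters tuned to the number $N$ of steps. We know of no earlier convergent method for general nonsmooth convex programs that does without all of these devices.

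In this paper, we give such a method. Its subproblem is obtained from Fukushima's by exchanging roles: the linearized constraint becomes the objective, and the objective becomes the constraint. The current slack takes the place of the counter. From a strictly feasible point, and with a known bound on the subgradients, the method converges at the optimal rate (Theorems 1 and 2). We then show that both requirements are unavoidable for continuous iterations that obey the cut, and that Fukushima's subproblem cannot be retained (Theorem 3).

Some ingredients have precedents. Raising the objective level while recentering is the principle of Huard's [1967] method of centers. Subgradient steps within a level plane of the objective, and the rescaling of such planes, are used by Renegar and Grimmer. Our proof measures distances to many reference sets at once, and is related to the varying reference points of Shamir and Zhang [2013] and Zamani and Glineur [2023].

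## 1. PROBLEM AND ASSUMPTIONS

We study the problem

$$(P)\qquad \text{Maximize}\quad cx\quad\text{subject to}\quad g(x)\le0,\quad x\in X,$$

where $\|c\|=1$, $g:R^n\to R$ is convex, and $X$ is a compact convex set of simple structure with diameter at most $D$. Several constraints are handled by taking their maximum, and a concave objective by adding a variable. Let $S$ be the feasible set, $f^*$ the optimal value, and $\bar f=\max\{cx\mid x\in X\}$. We assume Slater's condition, that $g$ is negative somewhere on $X$. We also assume $S\ne X$, since otherwise $g$ can be ignored.

For a triple $(x,a,\gamma)\in X\times R\times R^n$, define the cut

$$T(x,a,\gamma)=\{z\in X;\ a+\gamma(z-x)\le0\}.$$

Let $\Omega$ be the set of triples for which this inequality is strict at some $z\in X$. By Slater's condition, $(x,g(x),\gamma)\in\Omega$ whenever $x\in X$ and $\gamma\in\partial g(x)$.

A *rule* is a continuous map $\Phi:\Omega\to X$. It generates the iteration

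$$x^{k+1}=\Phi(x^k,g(x^k),\gamma^k),\qquad \gamma^k\in\partial g(x^k).\tag{1}$$

The rule may depend on $c$ and $X$, but it sees $g$ only through its arguments. It *obeys the cut* if $\Phi(x,a,\gamma)\in T(x,a,\gamma)$ throughout $\Omega$. It *solves* $(P)$ *from* $x^1$ if, for every choice of the subgradients, all accumulation points of (1) are optimal.

Fukushima's iteration for $(P)$ is

$$x^{k+1}=\text{the point of }T(x^k,g(x^k),\gamma^k)\text{ closest to }x^k+t_kc.\tag{2}$$

It obeys the cut, but it is not a rule, because $t_k$ depends on $k$.

*Remark.* With $t_k\to0$ and $\sum t_k=\infty$, iteration (2) solves $(P)$ in the above sense from every point of $X$, and needs no bound on the subgradients. To see this, let $d_k$ be the distance from $x^k$ to the optimal set. Since the cut contains $S$,

$$d_{k+1}\le d_k+t_k,\qquad d_{k+1}^2\le d_k^2+2t_k(cx^k-f^*)+t_k^2.$$

By Lemma 6 of Fukushima [1983], $\operatorname{dist}[x^k,S]\to0$. Hence for each $\epsilon>0$ there is an $\eta>0$ such that, for large $k$, $d_k\ge\epsilon$ implies $d_{k+1}^2\le d_k^2-\eta t_k$. It follows that $\limsup d_k\le\epsilon$.

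## 2. ALGORITHM

The algorithm requires two pieces of information:

**(A)** a point $x^1\in X$ with $g(x^1)<0$;

**(B)** a number $L$ such that $\|\gamma\|\le L$ for all $\gamma\in\partial g(x)$, $x\in X$.

We call $h(x)=-g(x)/L$ the *slack* at $x$. It is concave and has Lipschitz constant one on $X$. Since $h$ is negative somewhere on $X$, we have $h\le D$ on $X$.

Fix a continuous function $\psi:(0,D]\to(0,\infty)$ such that $\psi(h)/h\to0$ as $h\to0$. The main example is $\psi(h)=\beta h^3$ with $\beta>0$. If $cx^1=\bar f$, then $x^1$ is optimal, so we suppose $cx^1<\bar f$.

*Step 1.* At the current point $x^k$, choose any $\gamma^k\in\partial g(x^k)$ and put

$$h_k=h(x^k),\qquad \delta_k=\min\left\{\psi(h_k),\ \frac{h_k(\bar f-cx^k)}{4D}\right\}.\tag{3}$$

*Step 2.* Let $x^{k+1}$ be the solution of

$$(SP_k)\qquad \text{Minimize}\quad \frac{h_k}{4L}\,\gamma^k(x-x^k)+\frac12\|x-x^k\|^2\quad\text{subject to}\quad cx=cx^k+\delta_k,\quad x\in X,$$

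and return to Step 1.

The index $k$ is only a label and enters no formula. Writing

$$y^k=x^k-\frac{h_k}{4L}\gamma^k,\qquad X_k=\{x\in X;\ cx=cx^k+\delta_k\},$$

we see that $x^{k+1}$ is the projection of $y^k$ on $X_k$. When $X$ is a polyhedron, $(SP_k)$ is a quadratic program with one linear constraint besides those of $X$. Let $E_k=f^*-cx^k$ denote the error.

**LEMMA 1.** *The algorithm is well defined, and for every $k$,*

$$\|x^{k+1}-x^k\|\le h_k/2,\qquad h_{k+1}\ge h_k/2>0,\qquad 0<\delta_k\le E_k/4.$$

*Proof.* Suppose that $h_k>0$ and $cx^k<\bar f$, so that $\delta_k>0$. Choose $w\in X$ with $cw=\bar f$, and put $\lambda=\delta_k/(\bar f-cx^k)$. By (3), $\lambda\le h_k/(4D)\le1/4$.

The point $x^k+\lambda(w-x^k)$ belongs to $X_k$ and lies within $h_k/4$ of $x^k$. Thus $X_k$ is nonempty, and the projection of $x^k$ on it lies within $h_k/4$ of $x^k$. Since projections are nonexpansive and $\|y^k-x^k\|\le h_k/4$, the first inequality follows. The second is a consequence of the first.

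The point $x^k+4\lambda(w-x^k)\in X$ lies within $h_k$ of $x^k$, and is therefore feasible. Its objective value is $cx^k+4\delta_k$, whence $4\delta_k\le E_k$. In particular $cx^{k+1}<f^*\le\bar f$, and the argument can be repeated. ∎

*Remark.* The algorithm is the iteration of a rule that obeys the cut. For $a<0$, define $\Phi(x,a,\gamma)$ by Steps 1 and 2, using $L'=\max\{L,\|\gamma\|\}$ in place of $L$ and $h=\min\{-a/L',D\}$. These safeguards never act under our assumptions. For $a\ge0$, let $\Phi(x,a,\gamma)$ be the projection of $x$ on $T(x,a,\gamma)$.

The slices $\{z\in X;\ cz=\sigma\}$ vary continuously with $\sigma$, as one sees by mixing their points with a maximizer or a minimizer of $cz$ on $X$. The set $T$ varies continuously on $\Omega$, because its inequality can be satisfied strictly (see Hogan [1973]). Hence both definitions are continuous. For $a<0$ we have $\|\Phi-x\|\le h/2$. This shows that the two definitions join at $a=0$, and that $a+\gamma(\Phi-x)\le a/2<0$.

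## 3. CONVERGENCE

By Lemma 1, the iterates are strictly feasible and the objective increases. The danger is that the slack, and with it the step, may vanish before the optimum is reached. The slack need not increase at any particular step, even when it is much too small. We shall construct a function that does decrease at every such step.

Fix an optimal solution $x^*$, and put

$$\Lambda=E_1/h_1,\qquad H_k=E_k/\Lambda,\qquad r_k=h_k/H_k.$$

For $0<s\le1$, define

$$K_k(s)=\{z\in X;\ cz=cx^k,\ h(z)\ge sH_k\}.$$

These sets are nonempty, since by concavity they contain the point $x^*+(E_k/E_1)(x^1-x^*)$. Thus a slack of $H_k$ is available at the current objective level, and $r_k$ compares the actual slack with it. Finally, let

$$a_k(s)=\frac{\operatorname{dist}[x^k,K_k(s)]}{H_k},\qquad V_k=\int_0^1\frac{a_k(s)^2}{s^3}\,ds.$$

We shall twice use the identity

$$\int_r^1\frac{s-r}{s^3}\,ds=\frac{(1-r)^2}{2r},\qquad 0<r\le1.\tag{4}$$

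**LEMMA 2.** *The function $a_k$ vanishes for $s\le r_k$. Moreover, $V_1=0$, every $V_k$ is finite, and*

$$\int_0^1\frac{a_k(s)}{s^3}\,ds\le\frac{D}{2h_k}.\tag{5}$$

*Proof.* If $s\le r_k$, then $x^k\in K_k(s)$. As $r_1=1$, this gives $V_1=0$. As $r_k>0$ and $a_k$ is monotone and bounded, $V_k$ is finite.

If $r_k\ge1$, (5) is trivial. Otherwise, take $z\in K_k(1)$ and $r_k<s\le1$, and put $\lambda=(s-r_k)/(1-r_k)$. By concavity, $x^k+\lambda(z-x^k)\in K_k(s)$, so that $a_k(s)\le\lambda D/H_k$. By (4), the integral is at most $D(1-r_k)/(2H_kr_k)\le D/(2h_k)$. ∎

**LEMMA 3.** *For every $k$,*

$$V_{k+1}\le V_k-\frac18+\frac{r_k}{2}+\frac{4D^2\delta_k}{E_kH_kh_k}.\tag{6}$$

*Proof.* Write $r=r_k$ and $\alpha=\delta_k/E_k$. Then $0<\alpha\le1/4$ and $H_{k+1}=(1-\alpha)H_k$. Lemma 1 gives $r_{k+1}\ge r/2$, so $a_{k+1}(s)=0$ for $s\le r/2$. If $r\ge2$, then $V_{k+1}=0$ and (6) holds. We may therefore assume $r<2$.

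Fix $s\in(0,1]$, let $z$ be the point of $K_k(s)$ closest to $x^k$, and put $b=\|y^k-z\|/H_k$. If $s>r$, the subgradient inequality gives

$$\gamma^k(x^k-z)/L\ge h(z)-h_k\ge(s-r)H_k.$$

If $s\le r$, then $z=x^k$. In either case, expanding $\|y^k-z\|^2$ yields

$$b^2\le a_k(s)^2-\frac r2(s-r)_++\frac{r^2}{16},\tag{7}$$

where $(\cdot)_+$ denotes the positive part.

Next we move $z$ to the new objective level. The point $z'=(1-\alpha)z+\alpha x^*$ satisfies $cz'=cx^k+\delta_k$ and $h(z')\ge sH_{k+1}$. Hence it belongs to $K_{k+1}(s)\subset X_k$. Since $x^{k+1}$ is the projection of $y^k$ on $X_k$,

$$\|x^{k+1}-z'\|\le\|y^k-z'\|\le(1-\alpha)\|y^k-z\|+\alpha\|y^k-x^*\|.$$

Here $\|y^k-x^*\|\le5D/4$. Dividing by $H_{k+1}$, we obtain

$$a_{k+1}(s)\le b+\eta,\qquad\text{where}\quad\eta=\frac{5\alpha D}{3H_k}.$$

This implies $a_{k+1}(s)^2\le b^2+2\eta\,a_{k+1}(s)$. Indeed, that inequality is trivial if $a_{k+1}(s)\le b$, and otherwise follows by factoring the difference of the squares. Together with (7), it gives

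$$a_{k+1}(s)^2\le a_k(s)^2-\frac r2(s-r)_++\frac{r^2}{16}+2\eta\,a_{k+1}(s).$$

Now multiply by $s^{-3}$ and integrate over $r/2<s\le1$. The left side gives $V_{k+1}$, and the first term on the right gives at most $V_k$. By (4), the second term gives $-(1-r)_+^2/4\le-1/4+r/2$. The third gives at most

$$\frac{r^2}{16}\int_{r/2}^\infty\frac{ds}{s^3}=\frac18.$$

By (5) and Lemma 1, the fourth gives at most

$$\frac{\eta D}{h_{k+1}}\le\frac{10\alpha D^2}{3H_kh_k}\le\frac{4D^2\delta_k}{E_kH_kh_k}.$$

Adding these estimates proves (6). ∎

The weight $s^{-3}$ makes the gain $1/4$ and the loss $1/8$ independent of the size of the step. Thus even a very short step makes a fixed amount of progress.

**THEOREM 1.** *Under (A) and (B), all iterates are strictly feasible, and $cx^k$ increases strictly to $f^*$. In particular, every accumulation point is optimal.*

*Proof.* By Lemma 1, it remains to show that $E_k\to0$. Suppose that $E_k$ decreases to a positive limit. Then $H_k$ and $\bar f-cx^k$ are bounded away from zero. Since $\sum\delta_k\le E_1$, we have $\delta_k\to0$. As $\psi$ is continuous and positive on $(0,D]$, (3) forces $h_k\to0$.

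Consequently $r_k\to0$ and $\delta_k/h_k\le\psi(h_k)/h_k\to0$. By (6), $V_{k+1}\le V_k-1/16$ for all large $k$. This contradicts $V_k\ge0$. ∎

**THEOREM 2.** *Assume (A) and (B). Let $\psi(h)=\beta h^3$ with any $\beta>0$, and put $B=\beta D^2/\Lambda$. Then, for every $N\ge1$,*

$$f^*-cx^{N+1}\le20\max\{B^{-1/2},B^{1/4}\}\,\frac{\Lambda D}{\sqrt N}.\tag{8}$$

*In particular, if $\beta=1/(\rho D)$ with $\rho>0$, then from every starting point with $h_1\ge\rho$,*

$$f^*-cx^{N+1}\le\frac{20D^2}{\rho\sqrt N}.\tag{9}$$

*Proof.* Put $q_k=\Lambda^2D^2\delta_k/E_k^3$. By convexity of $E\mapsto E^{-2}$,

$$E_{k+1}^{-2}-E_k^{-2}\ge\frac{2\delta_k}{E_k^3}=\frac{2q_k}{\Lambda^2D^2}.\tag{10}$$

It suffices to bound the average of the $q_k$ from below.

If the minimum in (3) is attained by the first term, then $q_k=Br_k^3$. If it is attained by the second, then $\bar f-cx^k\ge E_k$ and $H_k\le h_1\le D$ give $q_k\ge r_kD/(4H_k)\ge r_k/4$. In both cases,

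$$(q_k/B)^{1/3}\le r_k\le(q_k/B)^{1/3}+4q_k.$$

The last term of (6) equals $4q_k/r_k$. Hence

$$V_{k+1}\le V_k-\frac18+\varphi(q_k),\qquad\text{where}\quad\varphi(q)=\frac12(q/B)^{1/3}+2q+4B^{1/3}q^{2/3}.$$

The function $\varphi$ is concave and increasing. Let $\bar q$ be the average of $q_1,\dots,q_N$. Summing over $k$, and using $V_1=0\le V_{N+1}$ and Jensen's inequality, we get $\varphi(\bar q)\ge1/8$.

On the other hand, $\nu=\min\{B,B^{-1/2}\}$ is at most one, and

$$\varphi(\nu/729)\le\frac1{18}+\frac2{729}+\frac4{81}<\frac18.$$

Thus $\bar q>\nu/729$. Summing (10) gives $E_{N+1}^{-2}\ge2N\nu/(729\Lambda^2D^2)$, which implies (8).

If $\beta=1/(\rho D)$ and $h_1\ge\rho$, then $B=Dh_1/(\rho E_1)\ge1$, because $E_1\le D$. Therefore $B^{1/4}\Lambda\le B\Lambda=D/\rho$, and (9) follows. ∎

*Remark.* Uniformly in the dimension, memory cannot improve (9) by more than a constant factor. This follows from the classical argument of Nemirovsky and Yudin [1983], which we recall. Let $0<a\le1$ and $x=(u,\sigma)$ with $u\in R^{N+1}$. Maximize $\sigma$ subject to

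$$g(u,\sigma)=\max_i\xi_iu_i+a(\sigma-1)\le0,\qquad\|u\|\le1,\quad0\le\sigma\le2,$$

where $\xi_i=\pm1$. We may take $x^1=0$, $L=\sqrt2$, $D=\sqrt8$ and $\rho=a/\sqrt2$.

Consider any deterministic method that makes $N$ queries, and count its output as one more query. At each query, select an unused index $i$ with largest $|u_i|$, fix $\xi_i$ so that $\xi_iu_i\ge0$, and answer using the indices selected so far. All answers are valid for the final $g$. The output satisfies $\max_i\xi_iu_i\ge0$, so if it is feasible it has $\sigma\le1$. But the point $u=-\xi/\sqrt{N+1}$ shows that

$$f^*\ge1+\min\{1,\ 1/(a\sqrt{N+1})\}.$$

## 4. NECESSITY OF THE ASSUMPTIONS

Fukushima's algorithm needs neither (A) nor (B). We now show that they are the price of discarding the counter.

In this section $X$ is the unit ball of $R^n$, with $n\ge4$. A *test problem* is an instance of $(P)$, satisfying the assumptions of Section 1, in which $g$ is the maximum of finitely many affine functions. We say that it has $L=1$ if their gradients have norm at most one.

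Let $c^\perp$ be the orthogonal complement of $c$. A *frame* is a finite set $\Xi$ of unit vectors in $c^\perp$ such that $\max_{e\in\Xi}ev>0$ for every nonzero $v\in c^\perp$. The vertices of a regular simplex form a frame. Small perturbations of a frame are frames, so a frame can be chosen disjoint from any given proper subspace of $c^\perp$. For $M>0$ and $0<\epsilon\le1/4$, put

$$\Gamma(\Xi,M,\epsilon)=\{M(c+\epsilon e);\ e\in\Xi\}.$$

These vectors have norm less than one when $M\le1/2$.

**LEMMA 4.** *Let $y\in X$ with $-1/4\le cy<1$, let $\Gamma=\Gamma(\Xi,M,\epsilon)$, and put $g_y(x)=\max_{\gamma\in\Gamma}\gamma(x-y)$. Then*

$$g_y(-c)<0=g_y(y)<g_y(c),$$

*so that $g_y$ defines a test problem. If a rule $\Phi$ solves this problem from some starting point, then $\Phi(y,0,\gamma)=y$ for some $\gamma\in\Gamma$.*

*Proof.* For $e\in\Xi$ we have $(c+\epsilon e)(-c-y)\le-3/4+1/4<0$. Also, by the definition of a frame, $g_y(x)\ge Mc(x-y)$, with equality only if $x-y$ is a multiple of $c$. Hence $g_y(c)>0$, and $y$ is the only optimal solution.

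Run (1) with subgradients chosen from $\Gamma$. Then $x^k\to y$ and $g_y(x^k)\to0$. Some $\gamma\in\Gamma$ is used infinitely often, and $(y,0,\gamma)\in\Omega$. Passing to the limit in (1) along these iterations gives the result. ∎

Thus a convergent rule has to stop at certain data which, taken alone, do not certify optimality. The next lemma presents the same data at a point that is not optimal. For a unit vector $e_0\in c^\perp$, define

$$\gamma_0=(c+e_0/4)/2,\qquad\ell(x)=\gamma_0x.\tag{11}$$

Let $f_\ell$ be the optimal value of the test problem with $g=\ell$. The point $(c-4e_0)/\sqrt{17}$ is feasible for it, so $0<f_\ell\le1$.

**LEMMA 5.** *Let $y\in X$ satisfy $\ell(y)\le0$ and $-1/4\le cy<f_\ell$. There is a frame $\Xi$ such that, for all $M>0$, $0<\epsilon\le1/4$ and $\gamma\in\Gamma(\Xi,M,\epsilon)$, the function*

$$g(x)=\max\{\ell(x),\ \gamma(x-y)\}\tag{12}$$

*defines a test problem for which $g(y)=0$, $\gamma\in\partial g(y)$, and $y$ is not optimal.*

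*Proof.* Let $W\subset c^\perp$ be spanned by $e_0$ and the projection of $y$ on $c^\perp$. Since $n\ge4$, $W$ is a proper subspace of $c^\perp$. Choose $\Xi$ disjoint from $W$.

We have $g(-c)<0<g(c)$, and only the last assertion needs proof. Suppose that $y$ is optimal. By Slater's condition, there are multipliers $\lambda,\mu\ge0$ with $\mu\ell(y)=0$ such that $c-\lambda\gamma-\mu\gamma_0$ is normal to $X$ at $y$ (Rockafellar [1970], Section 28). This vector is a multiple of $y$.

Writing $\gamma=M(c+\epsilon e)$ and projecting on $c^\perp$, we find $\lambda M\epsilon e\in W$. Hence $\lambda=0$. The multiplier $\mu$ then shows that $y$ is optimal for $g=\ell$, contrary to $cy<f_\ell$. ∎

**THEOREM 3.** *Let $X$ be the unit ball of $R^n$, $n\ge4$.*

*(i) No rule solves every test problem with $L=1$ from every point with $g(x^1)=0$.*

*(ii) No rule that obeys the cut solves every test problem with $L=1$ from every point with $g(x^1)>0$.*

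*(iii) No rule that obeys the cut solves every test problem from every point with $g(x^1)<0$.*

*(iv) There is no continuous $\tau:\Omega\to[0,\infty)$ such that iteration (2), with $t_k=\tau(x^k,g(x^k),\gamma^k)$, solves every test problem with $L=1$ from every point with $g(x^1)<0$.*

*Proof.* In each case, suppose that such a rule $\Phi$ exists. The problems of Lemma 4 have starting points of all three kinds, so that lemma applies whenever $M\le1/2$. In case (iii) it applies for every $M$.

Taking $y=0$, $M=1/2$ and $\epsilon=1/4$, we obtain a vector $\gamma_0$ of the form (11) with $\Phi(0,0,\gamma_0)=0$. The iteration map for $g=\ell$,

$$F(x)=\Phi(x,\ell(x),\gamma_0),$$

is continuous on $X$ and satisfies $F(0)=0$. If $\Phi$ obeys the cut, then $\ell(F(x))\le0$ for all $x\in X$.

(i) For $g=\ell$, the iteration started at $0$ stays there, although $f_\ell>0$.

(ii) Take $x^1=sc$, with $s>0$ so small that $y=F(x^1)$ satisfies $\|y\|<\min\{1/4,f_\ell\}$. Let $\Xi$ be given by Lemma 5, and let $\epsilon=1/4$. Since $\ell(x^1)>0$, we can choose $M\le1/2$ so small that

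$$\gamma(x^1-y)<\ell(x^1),\qquad\forall\gamma\in\Gamma(\Xi,M,\epsilon).$$

By Lemma 4, one of these vectors satisfies $\Phi(y,0,\gamma)=y$. For this $\gamma$, the function (12) has $L=1$ and coincides with $\ell$ near $x^1$. Therefore $x^2=y$. If $\gamma$ is returned at $y$, the iteration remains at this nonoptimal point.

(iii) The point $-e_0/2$ is strictly feasible for $g=\ell$. Hence $cF^J(-e_0/2)>f_\ell/2$ for some $J$, where $F^J$ denotes the $J$th iterate of $F$. The function

$$m(s)=\max_{0\le j\le J}cF^j(-se_0)$$

is continuous, with $m(0)=0$ and $m(1/2)>f_\ell/2$. Choose $s\in(0,1/2)$ with $m(s)=f_\ell/2$, and consider the orbit of $F$ from the strictly feasible point $x^1=-se_0$.

Let $y=x^j$ be the first point of this orbit with positive objective value. Then $j\ge2$, $\ell(y)\le0$ and $0<cy\le f_\ell/2$. Let $\Xi$ be given by Lemma 5, and take $\epsilon=cy/4$ and $M=2/(cy)$. For $i<j$ we have $cx^i\le0$. Thus, for every $\gamma\in\Gamma(\Xi,M,\epsilon)$,

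$$\gamma(x^i-y)\le M(-cy+2\epsilon)=-1<\ell(x^i).$$

By Lemma 4, one of these vectors satisfies $\Phi(y,0,\gamma)=y$. For this $\gamma$, the function (12) coincides with $\ell$ near $x^1,\dots,x^{j-1}$. The iteration therefore follows the same orbit to the nonoptimal point $y$, and remains there if $\gamma$ is returned.

(iv) Here (2) defines a rule, by the continuity of $T$ on $\Omega$. Fix a frame and let $\Gamma=\Gamma(\Xi,1/2,1/4)$. For each $y$ with $\|y\|\le1/4$, Lemma 4 gives a $\gamma\in\Gamma$ with $\Phi(y,0,\gamma)=y$. The normal cone of $T(y,0,\gamma)$ at $y$ is the ray through $\gamma$, which does not contain $c$. Hence $\tau(y,0,\gamma)=0$.

The ball $\|y\|\le1/4$ is thus covered by the finitely many closed sets on which $\tau(\cdot,0,\gamma)$ vanishes, $\gamma\in\Gamma$. One of them contains a closed ball $Q$, with center $y_0$ and radius $b>0$. With the corresponding $\gamma$, take $g(x)=\gamma(x-y_0)$. By continuity, there is an $s\in(0,b]$ such that $\tau(x,g(x),\gamma)\le b$ on the segment $I$ from $y_0-sc$ to $y_0$.

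Start at the strictly feasible point $y_0-sc$. If $x^k\in I$, there are two possibilities. Either $x^k+t_kc\in I$, and this point is $x^{k+1}$. Or $x^k+t_kc=y_0+t'c$ with $0<t'\le b$. In the latter case its projection on the halfspace $g\le0$ lies in $Q$ and satisfies $g=0$. That projection is $x^{k+1}$, and the iteration stays there.

All iterates therefore lie in $Q$. But no interior point of $X$ is optimal, since $\gamma$ is not parallel to $c$. ∎

By the remark in Section 2 and Theorem 1, for each $L$ there is a rule that obeys the cut and solves all problems satisfying (B) from all strictly feasible points. Parts (i) and (ii) show that these starting points cannot be replaced by boundary points or infeasible points. Part (iii) shows that no single such rule serves for all $L$.

## 5. APPLICATION

Fukushima applies his algorithm to Lagrangean duals. There one maximizes a concave function $\theta$ over a box $U$ by introducing a variable $\sigma\le\theta(u)$. In this setting (A) costs nothing, since $\sigma$ can be started below $\theta(u^1)$.

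Suppose that $U$ has diameter at most $R$, and that the supergradients of $\theta$ on $U$ have norm at most $G$. Put $\sigma_1=\theta(u^1)-GR$. With $p^k$ any supergradient at $u^k$, consider the recursion

$$\Delta_k=\theta(u^k)-\sigma_k,\qquad u^{k+1}=P_U\left(u^k+\frac{\Delta_k}{8G^2}\,p^k\right),\qquad\sigma_{k+1}=\sigma_k+\frac{\Delta_k^3}{24G^2R^2},\tag{13}$$

where $P_U$ is the projection on $U$. Apart from this projection, (13) is a fixed polynomial map of the current data.

**COROLLARY.** *Let $\theta^*=\max_U\theta$. The sequence $\sigma_k$ in (13) increases strictly, and for every $N\ge1$,*

$$\theta^*-\frac{280\,GR}{\sqrt N}\le\sigma_{N+1}<\theta(u^{N+1})\le\theta^*.$$

*Proof.* Put $s=\sigma/G$ and $s_1=\sigma_1/G$. Maximize $s$ subject to $s-\theta(u)/G\le0$ on $X=U\times[s_1,s_1+3R]$. We take $L=\sqrt2$, $D=\sqrt{10}\,R$ and $\beta=\sqrt2/(12R^2)$.

Let $d=\Delta_k/(GR)$, so that $h_k=dR/\sqrt2$. Since $\theta/G\le s_1+2R$ on $U$, we have $0<d\le2$ and $\bar f-cx^k\ge(1+d)R$. As $d^2\le4(1+d)/3$,

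$$\beta h_k^2=\frac{\sqrt2\,d^2}{24}\le\frac{\sqrt2\,(1+d)}{18}\le\frac{1+d}{4\sqrt{10}}\le\frac{\bar f-cx^k}{4D}.$$

Hence $\delta_k=\beta h_k^3$ in (3), and $(SP_k)$ reduces to (13). Finally, $R\le E_1\le2R$ gives $\Lambda\le2\sqrt2$ and $5/12\le B\le5/6$. The right side of (8) is therefore at most $40\sqrt{48}\,R/\sqrt N<280R/\sqrt N$. ∎

The level $\sigma_k$ stays below the current value, on the opposite side from the target of a Polyak step. Because the steps use function values, the corollary does not conflict with the lower bound of Kornowski and Shamir [2026] for the last iterate under predetermined steps.

The variable $\sigma$ cannot be eliminated. Suppose that a continuous iteration $u^{k+1}=\Phi(u^k,\theta(u^k),p^k)$ on $[-1,1]$ converges to the maximizer of $-|u|$. As in Lemma 4, $\Phi(0,0,p)=0$ for $p=1$ or $p=-1$. The iteration then fails for $\theta(u)=pu$ when started at $0$.

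## 6. CONCLUSION

Given a strictly feasible point and a bound on the subgradients, a general convex program can be solved at the optimal dimension-independent rate by repeating one continuous map. For continuous iterations that obey the cut, neither requirement can be dropped in general. We have not optimized the constants, and we make no claim about computational performance. Questions that remain open include (i) whether the requirements can be dropped if convergence is asked only from almost every starting point, or if the rule is randomized, (ii) whether parts (ii) and (iii) of Theorem 3 hold for rules that may violate the cut, and (iii) whether the whole sequence converges, for the cubic choice of $\psi$, when the optimal solution is not unique.

## REFERENCES

FUKUSHIMA, M. 1983. An Outer Approximation Algorithm for Solving General Convex Programs. *Opns. Res.* **31,** 101–113.

GOFFIN, J.-L., AND K. C. KIWIEL. 1999. Convergence of a Simple Subgradient Level Method. *Math. Program.* **85,** 207–211.

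GRIMMER, B. 2018. Radial Subgradient Method. *SIAM J. Optim.* **28,** 459–469.

HOGAN, W. W. 1973. Point-to-Set Maps in Mathematical Programming. *SIAM Rev.* **15,** 591–603.

HUARD, P. 1967. Resolution of Mathematical Programming with Nonlinear Constraints by the Method of Centres. In *Nonlinear Programming* (J. Abadie, ed.). North-Holland, Amsterdam.

HUTCHINSON, S., AND M. ALIZADEH. 2025. Constrained Online Convex Optimization with Polyak Feasibility Steps. *Proc. Int. Conf. Machine Learning*; arXiv:2502.13112.

KELLEY, J. E., JR. 1960. The Cutting-Plane Method for Solving Convex Programs. *J. Soc. Indust. Appl. Math.* **8,** 703–712.

KORNOWSKI, G., AND O. SHAMIR. 2026. Gradient Descent's Last Iterate is Often (slightly) Suboptimal. arXiv:2604.13870.

LIN, Q., S. NADARAJAH AND N. SOHEILI. 2018. A Level-Set Method for Convex Optimization with a Feasible Solution Path. *SIAM J. Optim.* **28,** 3290–3311.

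NEMIROVSKY, A. S., AND D. B. YUDIN. 1983. *Problem Complexity and Method Efficiency in Optimization.* John Wiley & Sons, New York.

POLYAK, B. T. 1969. Minimization of Unsmooth Functionals. *USSR Comput. Math. Math. Phys.* **9**(3), 14–29.

RENEGAR, J. 2016. "Efficient" Subgradient Methods for General Convex Optimization. *SIAM J. Optim.* **26,** 2649–2676.

ROCKAFELLAR, R. T. 1970. *Convex Analysis.* Princeton University Press, Princeton, N.J.

SHAMIR, O., AND T. ZHANG. 2013. Stochastic Gradient Descent for Non-smooth Optimization: Convergence Results and Optimal Averaging Schemes. *Proc. Int. Conf. Machine Learning,* 71–79.

ZAMANI, M., AND F. GLINEUR. 2023. Exact Convergence Rate of the Last Iterate in Subgradient Methods. arXiv:2307.11134.
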